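# A Short Proof of a Corrected Robustness Theorem for the Gradient Aggregation Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan et al. introduced the Gradient Aggregation Agent (GAA), a defense for distributed learning that weights the workers' gradients with the help of a small quasi-validation set. Their main theorem bounds the excess loss for every Byzantine ratio below one. We show that this theorem is false as printed, so it has no proof at full strength. With $S$ validation samples and at least half of the workers Byzantine, every server can be forced into an error of order $RM/\sqrt S$, where $R$ is the diameter of the parameter space and $M$ bounds the gradients. Moreover, the printed algorithm can be defeated by one worker even when validation is exact.

We then give a short proof of a corrected theorem. We replace the learned policy by an explicit nearest-point rule. With exact validation, the claimed inequality holds in expectation for the last iterate, with its first two terms at least halved and its exponential term removed. With $S$ samples, it holds after adding $RM/\sqrt S$, which is optimal up to a constant factor. The same argument bounds the error of any learned policy in terms of its expected reward.

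## 1 Introduction

In distributed learning, a server updates a model with gradients computed by $n$ workers. A *Byzantine* worker may submit any vector, and one such worker is enough to break plain averaging [3]. Defenses based on robust statistics need an honest majority. To go further, Pan et al. [1] give the server a *quasi-validation set* $B$, made of $S$ samples from a distribution $P_m$ close to the data distribution $\mathcal D$. Their agent assigns a *credit* to each worker and is rewarded when the credit-weighted step lowers the loss on $B$.

For a convex $\eta$-smooth loss $f$ and a fixed Byzantine ratio $\beta<1$, their main result [1, Theorem 1] asserts that after $t$ steps

$$f(\theta_t)-f(\theta^*)<\frac{2RM}{\sqrt{(1-\beta)nt}}+\frac{S\eta R^2}{t}+\sqrt2\,\|f\|_\infty\sqrt{\mathrm{KL}(P_m\|\mathcal D)}+O(e^{-t}).\tag{1}$$

**Our Work.** We do not prove (1) for the algorithm printed in [1], because two one-dimensional examples refute it. One concerns the finite validation set and the other concerns the policy. We repair both points and prove the resulting statement.

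The proof rests on one observation. The usual analysis of projected stochastic gradient descent (SGD) needs only one fact about the new iterate: seen from it, the honest step and the comparison point form a right or obtuse angle. This fact is normally obtained by projecting the honest step onto a convex set that contains the comparison point. It can also be obtained by projecting the comparison point onto a convex set that contains the honest step. The server always knows such a set, namely the convex hull of all proposed steps. The proof therefore needs no identification of honest workers and no analysis of policy learning.

**Contributions.**

- We refute (1) as printed, for GAA and for every other server (§3.3).
- We prove a corrected theorem for fixed and fluctuating Byzantine ratios at once (§4.3). The whole proof is Appendix A.1, and it quotes no convergence theorem.
- We give a condition on the reward under which a learned policy satisfies (1) in expectation (§4.3.3).

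## 2 Background and Preliminaries

**Losses.** Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter $R>0$, and let $\Pi$ be the Euclidean projection onto it. For a per-sample loss $f(\theta,z)$, define the training loss and the exact validation loss by

$$f(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta,z),\qquad g(\theta)=\mathbb E_{z\sim P_m}f(\theta,z).$$

The distribution $\mathcal D$ may be the empirical distribution of a training set, as in [1, §4.4]. Let $\theta^*$ minimize $f$ over $\Theta$.

**Credit-Weighted Updates.** In round $k=0,\dots,t-1$, the server sends $\theta_k$ and receives $V_1^k,\dots,V_n^k$. It then chooses a credit vector $\alpha_k$ in the probability simplex $\mathbb S^n$ and sets

$$\theta_{k+1}=\Pi\Big(\theta_k-\lambda_k\sum_{i=1}^n\alpha_k^iV_i^k\Big).\tag{2}$$

A rule for choosing the credits is a *policy*. The update in [1] has no projection, and §5 covers that version.

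**Standard Facts.** Besides the defining inequalities of convexity and smoothness, we use two textbook facts.

- *Projection* [2]. For $p\in\mathbb R^d$ and $w\in\Theta$, we have $\langle \Pi p-w,\,p-\Pi p\rangle\ge0$. The function $p\mapsto\|p-\Pi p\|^2$ is differentiable with gradient $2(p-\Pi p)$.
- *Pinsker's inequality* [15]. The distance $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ is at most $\sqrt{\mathrm{KL}(P\|Q)/2}$.

## 3 Security Settings

### 3.1 Threat Model

As in [1, §3.1], the adversary assigns the workers' roles at the start of each round. We require that it leave benign a set $H_k$ of $h\ge1$ workers, which the server does not know. For a fixed Byzantine ratio, $h=(1-\beta)n$.

Let $\mathcal F_k$ be the history before the gradients of round $k$ are drawn, including $B$, $\theta_k$ and $H_k$. Given $\mathcal F_k$, the workers in $H_k$ submit independent unbiased estimates of $\nabla f(\theta_k)$, computed on mini-batches of any size. All other submissions are arbitrary. They may depend on $B$, on the policy and on the current benign gradients.

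### 3.2 Previous Analyses

**GAA** [1] computes the credits with a recurrent network that ends in a softmax. The proof of (1) is deferred to an external website, which we have not been able to consult, so we make no line-by-line comparison. We know of no other proof of (1). Its first two terms have the form of the classical bound for mini-batch SGD [4, §6.2].

**MeritFed** [16] and **AutoBant** [13] are the closest analyses to ours. Both choose the credits that minimize the validation loss of the next iterate. Both exploit the fact that the honest average is an admissible choice, as we do. Their main theorems bound the gradient norm or, in [16], the excess loss under a Polyak–Łojasiewicz condition. They do not give (1).

### 3.3 Two Failure Cases

Both examples use $\Theta=[-2,2]$, labels $z\in\{-1,1\}$ and the loss $f(\theta,z)=\varphi(z\theta)$, where

$$\varphi(x)=\begin{cases}0,&x\le-2,\\ (x+2)^2/2,&-2\le x\le-1,\\ x+3/2,&x\ge-1.\end{cases}$$

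This loss is nonnegative and convex, with $R=4$ and $M=\eta=1$. In both examples $P_m=\mathcal D$, so the right side of (1) tends to zero. Both hold with or without projection. The proofs are in Appendix A.4.

**Proposition 1.** *Let $n\ge2h$ and $S\ge1$. Consider any server that sees the submissions and $S$ i.i.d. samples from $P_m=\mathcal D$, and outputs $\hat\theta\in\mathbb R$ after $t$ rounds. There are two instances, independent of the server and of $t$, each with a fixed set of $n-h$ Byzantine workers, such that on at least one of them*

$$\mathbb E f(\hat\theta)-f(\theta^*)\ge\frac{RM}{24\sqrt S}.$$

One of the two instances is bad for infinitely many $t$, so no constant hidden in $O(e^{-t})$ can rescue (1). The proposition also refutes Theorem 2 and Corollaries 1 and 2 of [1]. Reading $f$ as an empirical loss does not help: for $S=9$, each instance is a training set of nine labels, split five to four.

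**Proposition 2.** *Let $z\equiv1$, so that the loss on $B$ equals $f$. Fix positive learning rates and a set $I$ of rounds. Suppose that in these rounds the credits are strictly positive and are chosen before the gradients arrive. Then a single Byzantine worker can ensure that, with probability at least $2/3$,*

$$f(\theta_{k+1})-f(\theta^*)\ge3/2\quad\text{for every }k\in I.$$

Softmax credits are strictly positive. In the order of operations of [1, Algorithm 1], every round belongs to $I$. The text of [1, §4.2] lets the policy see the current gradients, but even then the first round of each inner loop uses an inherited credit vector and belongs to $I$.

A correct theorem must therefore account for the sampling error of $B$, and it must change or restrict the policy.

## 4 Defense with an Anchor

### 4.1 Assumptions

We state explicitly the analytic hypotheses that we take from [1, §4.4].

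**Assumption 1.** On $\Theta$, the loss $f$ is convex and $\nabla f$ is $\eta$-Lipschitz.

**Assumption 2.** For all $\theta\in\Theta$ and all $z$, we have $0\le f(\theta,z)\le\|f\|_\infty$ and $\|\nabla_\theta f(\theta,z)\|\le M$, where $M>0$.

### 4.2 The Anchor Rule

Before training, the server uses its validation data to choose an *anchor* $u\in\Theta$. It sets

$$\lambda=\Big(\eta+\frac MR\sqrt{t/h}\Big)^{-1}.$$

> **Algorithm A.** Start from $\theta_0\in\Theta$ and $w_0=u$. For $k=0,\dots,t-1$:
>
> 1. Send $\theta_k$ and receive $V_1^k,\dots,V_n^k$.
> 2. Choose $\alpha_k\in\mathbb S^n$ so that $p=\theta_k-\lambda_k\sum_i\alpha_k^iV_i^k$ minimizes
> $$\Psi_k(p)=\|p-w_k\|^2-\|p-\Pi p\|^2 .$$
> 3. Set $\theta_{k+1}=\Pi p$.

The second term of $\Psi_k$ vanishes on $\Theta$. When all proposed steps stay in $\Theta$, the rule simply moves to the reachable point nearest to $w_k$. Step 2 is always a convex problem, since $\Psi_k(p)=\max_{x\in\Theta}(\|p-w_k\|^2-\|p-x\|^2)$ is a maximum of affine functions of $p$. Ties are broken by taking the $\alpha_k$ of least norm.

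Either of two schedules may be used.

- **Constant rate.** Take $\lambda_k=\lambda$ and $w_k=u$. Output $\hat\theta=\frac1t\sum_{k=1}^t\theta_k$.
- **Last iterate.** Take $\lambda_k=\lambda\frac{t-k}{t}$ and $w_{k+1}=w_k+\frac{\theta_{k+1}-w_k}{t-k}$. Output $\hat\theta=\theta_t$.

### 4.3 Analytical Results

**Theorem 1.** *Under Assumptions 1 and 2, against every adversary of §3.1 and with either schedule, Algorithm A satisfies*

$$\mathbb Ef(\hat\theta)-f(\theta^*)\le\frac{RM}{\sqrt{ht}}+\frac{\eta R^2}{2t}+\sqrt2\,\|f\|_\infty\sqrt{\mathrm{KL}(P_m\|\mathcal D)}+\Big(\mathbb Eg(u)-\min_\Theta g\Big).\tag{3}$$

#### 4.3.1 Fixed Byzantine Ratio

**Corollary 1.** *Let $h=(1-\beta)n$.*

*(a) If the server knows $g$ and takes $u\in\arg\min_\Theta g$, then*

$$\mathbb Ef(\hat\theta)-f(\theta^*)\le\frac{RM}{\sqrt{(1-\beta)nt}}+\frac{\eta R^2}{2t}+\sqrt2\,\|f\|_\infty\sqrt{\mathrm{KL}(P_m\|\mathcal D)}.$$

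*(b) If the server has only $S$ i.i.d. samples from $P_m$ and $g$ is convex, then one pass of SGD over the samples gives an anchor for which the same bound holds with $RM/\sqrt S$ added.*

The bound in (a) is strictly smaller than the sum of the first three terms of (1). It covers the reading of [1] in which $P_m$ is the empirical distribution of $B$. Part (b) covers the sampling assumption as printed, and Proposition 1 shows that its extra term is optimal within a factor of 24 when $\beta\ge1/2$. The function $g$ is convex whenever $P_m=\mathcal D$ or the per-sample losses are convex.

#### 4.3.2 Fluctuating Byzantine Ratio

Theorem 1 allows the benign set to change in every round, so this case needs no separate proof.

**Corollary 2.** *If at least one worker is benign in each round, then Algorithm A with $h=1$ satisfies both parts of Corollary 1 with first term $RM/\sqrt t$.*

This corrects [1, Theorem 2], whose first term is $(2RM+M)/\sqrt t$.

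#### 4.3.3 Learned Policies

The argument also applies to a policy trained on the reward of GAA. With exact validation and no discounting, the expected return of a policy $\pi$ is

$$J(\pi)=\mathbb E\sum_{k=0}^{t-1}\big(g(\theta_k)-g(\theta_{k+1})\big).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix the law of $\theta_0$ and an adversary whose benign set is always $H$, with $|H|=h$. Run (2) with $\lambda_k=\lambda(t-k)/t$, and let $\pi_H$ be the constant policy with uniform credit on $H$. Then every policy $\pi$ satisfies*

$$\mathbb Ef(\theta_t)-f(\theta^*)\le\frac{RM}{\sqrt{ht}}+\frac{\eta R^2}{2t}+\sqrt2\,\|f\|_\infty\sqrt{\mathrm{KL}(P_m\|\mathcal D)}+J(\pi_H)-J(\pi).$$

Thus (1) holds in expectation for every policy whose return falls short of that of the best constant credit vector by at most $O(e^{-t})$. In particular, it holds for an optimal policy in any class that contains the constant policies.

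## 5 Discussion

**On the Anchor.** A server that is free to ignore (2) could output $u$ and meet the bound with no workers at all. This is a feature of (1), whose divergence term already pays for trusting the validation loss completely. Theorem 1 shows that the bound can also be reached by assigning credits alone. By Proposition 1, when $\beta\ge1/2$ the workers cannot improve the worst-case order of the sampling error.

**On the Projection.** Suppose that Assumption 1 and the gradient bound hold on all of $\mathbb R^d$. Then Theorem 1 also holds for the unprojected update of [1], with $\Pi$ replaced by the identity in Algorithm A. Indeed, Lemmas 1 and 2 below use the diameter only through $\|\theta_0-u\|\le R$, and the bound on the loss is used only at $u,\theta^*\in\Theta$. All expectations remain finite, because (4) below implies $\|\theta_{k+1}-w_k\|\le\|y_k-w_k\|$.

**On the Notation of [1].** Appendix A.4 of [1] describes three symbols differently from our usage.

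- It takes $S$ to be a mini-batch size. Our comparison with (1) uses only $S\ge1$, and the counterexamples allow any mini-batch size.
- It takes $R$ to be the largest norm in $\Theta$. The diameter is then at most $2R$, and Corollary 1(a) still lies within (1) for $S\ge2$.
- Its formula for smoothness is a Lipschitz condition on $f$ itself. We use the standard definition from [4], the text it says it follows. The counterexamples satisfy both definitions.

**Limitations.** Our upper bounds hold in expectation, and the learning rate depends on $t$ and $h$. We do not show that training the recurrent network of [1] makes $J(\pi_H)-J(\pi)$ small. Proposition 2 shows that, for the printed algorithm, this can fail.

## 6 More Related Work

**Stochastic Optimization.** The calculation behind (5) is the standard one for smooth SGD, due to Lan [10] and Dekel et al. [8]. The linear decay and the moving point $w_k$ come from Zamani and Glineur [18]. Liu and Zhou [12] extended them to smooth stochastic problems, and Condat and Richtárik [7] study the sharp constants. We claim no novelty for these ingredients. What we have not seen elsewhere is Lemma 1, which transfers this analysis to Byzantine workers with no loss.

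**Learning with Trusted Data.** Zeno [17], ByGARS [14] and FLTrust [5] also use data held by the server. Molodtsov et al. [13] include a finite-sample validation term in their bounds and criticize its absence from the analysis of Zeno. Charikar et al. [6] introduced the semi-verified model, and Liu et al. [11] prove minimax lower bounds for mean estimation in it. Proposition 1 combines the classical impersonation argument [9] with Le Cam's two-point method [15]. Proposition 2 adapts the attack of Blanchard et al. [3, Lemma 1] to random credits.

## 7 Conclusion

The robustness theorem for GAA is false as printed. Its inequality becomes true in expectation once the credits follow a nearest-point rule and the sampling error of the validation set is included. One inequality about angles then reduces the Byzantine problem to the analysis of SGD with honest workers.

## A Proofs

### A.1 Proof of Theorem 1

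Write the average of the submissions from $H_k$ as $\nabla f(\theta_k)+\xi_k$. Given $\mathcal F_k$, these $h$ submissions are independent, unbiased and of norm at most $M$. Hence

$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E\|\xi_k\|^2\le\sigma^2:=M^2/h.$$

Let $y_k=\theta_k-\lambda_k(\nabla f(\theta_k)+\xi_k)$ be the *honest step*.

**Lemma 1.** *Whatever the Byzantine workers submit, Algorithm A satisfies*

$$\langle\theta_{k+1}-w_k,\ y_k-\theta_{k+1}\rangle\ge0.\tag{4}$$

*Proof.* The chosen point $p$ minimizes $\Psi_k$ over a convex set. This set contains $y_k$, which corresponds to uniform credit on $H_k$. Since $\nabla\Psi_k(p)=2(\Pi p-w_k)$, first-order optimality gives $\langle\Pi p-w_k,\,y_k-p\rangle\ge0$. The point $w_k$ is a convex combination of $u$ and the iterates, so it lies in $\Theta$, and $\langle\Pi p-w_k,\,p-\Pi p\rangle\ge0$. Add the two inequalities. ∎

The Byzantine submissions play no further part in the proof.

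**Lemma 2.** *Under either schedule, any iterates in $\Theta$ that satisfy (4) in every round obey*

$$\mathbb E[f(\hat\theta)-f(u)]\le\rho:=\frac{R^2}{2\lambda t}+\frac{\lambda\sigma^2}{2(1-\eta\lambda)}=\frac{RM}{\sqrt{ht}}+\frac{\eta R^2}{2t}.$$

*Proof.* The equality follows from $1/\lambda=\eta+\sigma\sqrt t/R$, which also gives $\eta\lambda_k<1$. Put $\Delta=\theta_{k+1}-\theta_k$. By smoothness and convexity, and then by (4),

$$\begin{aligned}f(\theta_{k+1})-f(w_k)&\le\langle\nabla f(\theta_k),\theta_{k+1}-w_k\rangle+\tfrac\eta2\|\Delta\|^2\\
&\le-\langle\Delta/\lambda_k+\xi_k,\ \theta_{k+1}-w_k\rangle+\tfrac\eta2\|\Delta\|^2\\
&=\frac{\|\theta_k-w_k\|^2-\|\theta_{k+1}-w_k\|^2}{2\lambda_k}-\langle\xi_k,\theta_k-w_k\rangle-\langle\xi_k,\Delta\rangle-\frac{1-\eta\lambda_k}{2\lambda_k}\|\Delta\|^2.\end{aligned}$$

The term $\langle\xi_k,\theta_k-w_k\rangle$ has mean zero, because $\theta_k$ and $w_k$ are $\mathcal F_k$-measurable. Completing the square shows that the last two terms sum to at most $\lambda_k\|\xi_k\|^2/(2(1-\eta\lambda_k))$. Since $\lambda_k\le\lambda$,

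$$\mathbb E[f(\theta_{k+1})-f(w_k)]\le\frac{\mathbb E\big[\|\theta_k-w_k\|^2-\|\theta_{k+1}-w_k\|^2\big]}{2\lambda_k}+\frac{\lambda_k\sigma^2}{2(1-\eta\lambda)}.\tag{5}$$

*Constant rate.* Average (5) over $k$. The distances telescope and $\|\theta_0-u\|\le R$, so convexity of $f$ gives the claim.

*Last iterate.* Put $a_k=\|\theta_k-w_k\|/(t-k)$ for $k<t$, and $a_t=0$. The definition of $w_{k+1}$ gives

$$\theta_{k+1}-w_{k+1}=\frac{t-k-1}{t-k}(\theta_{k+1}-w_k).$$

Hence $\|\theta_{k+1}-w_k\|/(t-k)\ge a_{k+1}$, with equality for $k<t-1$. By convexity and (5),

$$\mathbb E[f(w_{k+1})-f(w_k)]\le\frac{\mathbb E[f(\theta_{k+1})-f(w_k)]}{t-k}\le\frac t{2\lambda}\mathbb E[a_k^2-a_{k+1}^2]+\frac{\lambda\sigma^2}{2t(1-\eta\lambda)}.$$

Sum over $k$, and use $w_0=u$, $w_t=\theta_t$ and $a_0\le R/t$. ∎

It remains to compare $f(u)$ with $f(\theta^*)$. The per-sample loss takes values in $[0,\|f\|_\infty]$, so Pinsker's inequality gives, for all $\theta\in\Theta$,

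$$|f(\theta)-g(\theta)|\le\|f\|_\infty\mathrm{TV}(P_m,\mathcal D)\le\varepsilon:=\|f\|_\infty\sqrt{\mathrm{KL}(P_m\|\mathcal D)/2}.\tag{6}$$

Therefore

$$f(u)-f(\theta^*)\le2\varepsilon+g(u)-g(\theta^*)\le 2\varepsilon+g(u)-\min_\Theta g.$$

Take expectations and add the bound of Lemma 2 to obtain (3). ∎

### A.2 Proof of Corollaries 1 and 2

The function $g$ is $M$-Lipschitz, so it has a minimizer $x$ on $\Theta$. Part (a) is Theorem 1 with $u=x$.

For (b), let $B=(z_1,\dots,z_S)$ and $\tau=R/(M\sqrt S)$. Starting from a fixed $x_1\in\Theta$, put

$$x_{j+1}=\Pi\big(x_j-\tau\nabla_\theta f(x_j,z_j)\big),\qquad u=\frac1S\sum_{j=1}^Sx_j.$$

Projection does not increase the distance to $x$, so

$$\|x_{j+1}-x\|^2\le\|x_j-x\|^2-2\tau\langle\nabla_\theta f(x_j,z_j),x_j-x\rangle+\tau^2M^2.$$

The sample $z_j$ is independent of $x_j$ and $g$ is convex, so the inner product has mean at least $\mathbb Eg(x_j)-g(x)$. Summing over $j$ and using convexity again,

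$$\mathbb Eg(u)-g(x)\le\frac{R^2}{2\tau S}+\frac{\tau M^2}2=\frac{RM}{\sqrt S}.$$

Insert this into (3). Corollary 2 is the same argument with $h=1$. ∎

### A.3 Proof of Theorem 2

Write $\theta_t^H$ and $\theta_t^\pi$ for the last iterates under the two policies. Under $\pi_H$ we have $\theta_{k+1}=\Pi y_k$, so (4) holds for every $w_k\in\Theta$. Lemma 2, with the last-iterate schedule and $u=\theta^*$, gives $\mathbb Ef(\theta_t^H)\le f(\theta^*)+\rho$.

The rewards telescope, so $J(\pi_H)-J(\pi)=\mathbb Eg(\theta_t^\pi)-\mathbb Eg(\theta_t^H)$. Two applications of (6) now give

$$\mathbb Ef(\theta_t^\pi)\le\mathbb Ef(\theta_t^H)+2\varepsilon+J(\pi_H)-J(\pi),$$

and the claim follows. ∎

### A.4 Proofs of the Failure Cases

**Proof of Proposition 1.** Let $\delta=1/(3\sqrt S)$, and let $\mathcal D_\pm$ be the law on $\{-1,1\}$ with mean $\pm\delta$. The corresponding losses are

$$f_\pm(\theta)=\tfrac{1\pm\delta}2\varphi(\theta)+\tfrac{1\mp\delta}2\varphi(-\theta).$$

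Both decrease on $(-\infty,-2]$ and increase on $[2,\infty)$, so their minima over $\mathbb R$ are attained in $\Theta$. Put $e_\pm=f_\pm-\min f_\pm\ge0$. Convexity gives $f_+(\theta)+f_-(\theta)=\varphi(\theta)+\varphi(-\theta)\ge3$, while $f_+(-1)=f_-(1)=3/2-\delta$. Hence

$$e_+(\theta)+e_-(\theta)\ge2\delta\quad\text{for all }\theta\in\mathbb R.\tag{7}$$

Let workers $1,\dots,h$ compute gradients on samples from $\mathcal D_+$, and let workers $h+1,\dots,2h$ use samples from $\mathcal D_-$. Any remaining workers submit the constant $2$. In instance $\pm$, set $\mathcal D=P_m=\mathcal D_\pm$. The matching group is then benign. Every other worker is biased in every round, because $f_+'>f_-'$ and $|f_\pm'|\le1$ everywhere.

The workers behave identically in the two instances, so the conditional law of $\hat\theta$ given $B=b$ is the same in both. Let $Q_\pm=\mathcal D_\pm^{\otimes S}$ be the two laws of $B$. By (7),

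$$\mathbb E_+e_+(\hat\theta)+\mathbb E_-e_-(\hat\theta)\ge2\delta\sum_b\min\{Q_+(b),Q_-(b)\}=2\delta\big(1-\mathrm{TV}(Q_+,Q_-)\big).$$

Since $\delta\le1/3$,

$$\mathrm{KL}(Q_+\|Q_-)=S\delta\ln\frac{1+\delta}{1-\delta}\le\frac{2S\delta^2}{1-\delta}\le\frac13.$$

Pinsker's inequality gives $\mathrm{TV}(Q_+,Q_-)<1/2$. One of the two expected errors is therefore at least $\delta/2=RM/(24\sqrt S)$. ∎

**Proof of Proposition 2.** Here $f=\varphi$ and $f(\theta^*)=0$, and benign gradients lie in $[0,1]$. Worker 1 submits a negative constant $-C_k$ in round $k$, with $C_k=1$ for $k\notin I$. Before any projection, the next iterate is at least

$$\theta_k-\lambda_k+\lambda_k\alpha_k^1C_k.$$

For $k\in I$, the law of $(\theta_k,\alpha_k)$ depends on $C_0,\dots,C_{k-1}$ but not on $C_k$, and $\alpha_k^1>0$. The probability that the displayed quantity is negative therefore tends to zero as $C_k\to\infty$. Choose the constants in order so that this probability is at most $2^{-k}/6$.

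By a union bound, with probability at least $2/3$ we have $\theta_{k+1}\ge0$ for all $k\in I$, with or without projection. On this event, $f(\theta_{k+1})\ge\varphi(0)=3/2$ for all $k\in I$. ∎
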